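\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathsf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{^{\top}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\KL}[2]{D\bigl(#1\,\big\|\,#2\bigr)}
\newcommand{\intro}[1]{\medskip\emph{#1}.---}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
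\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Poi}{Poi}

\title{Approximability of Vector Channel Capacities\\ under Peak-Power Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well the capacity of a memoryless channel with $n$ peak-limited real inputs can be approximated in polynomial time. For Gaussian noise, a log-determinant program gives the capacity within a factor $1.64$, for every channel matrix and every signal-to-noise ratio. Every factor below $\pi/2\approx1.57$ is NP-hard. The discrete-time Poisson channel behaves very differently. Its capacity can be approximated within $O(\min\{n,\kappa\})$, where $\kappa$ is the largest ratio of peak mean count to dark current at a detector. This is nearly optimal: the factor $n^{1-\varepsilon}$ is NP-hard, and for large fixed $\kappa$ a factor of order $\kappa/\ln^2\kappa$ is impossible unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The factor $n^{1-\varepsilon}$ is also NP-hard for Gaussian channels with inputs in $[0,1]$ and one-bit outputs. More generally, consider nonnegative inputs and gains, and detectors from a natural exponential family whose variance is nondecreasing in the mean. If $\mathrm{P}\neq\mathrm{NP}$, a constant-factor approximation exists if and only if that variance is bounded.
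\end{abstract}

\section{Introduction}

A peak-limited memoryless channel is given by a compact input set $\A\subset\R^n$ and an output distribution $W(\cdot|x)$ for each $x\in\A$. By Shannon's coding theorem \cite{shannon}, its capacity is
\begin{equation}\label{eq:cap}
C(W)=\sup_{X\in\A} I(X;Y),
\end{equation}
where the supremum runs over all input distributions on $\A$. Two standard examples are the Gaussian channel
\begin{equation}\label{eq:gauss}
Y=HX+Z,\qquad X\in[-1,1]^n,\quad Z\sim\mathcal N(0,\Id),
\end{equation}
with $H\in\R^{d\times n}$, and the discrete-time Poisson channel, whose outputs are conditionally independent counts
\begin{equation}\label{eq:poisson}
Y_j\sim\Poi\bigl((HX)_j+\eta_j\bigr),\qquad X\in[0,1]^n,\quad j=1,\dots,d,
\end{equation}
with gains $H\in\R_{\ge0}^{d\times n}$ and dark currents $\eta_j\ge0$.

Problem \eqref{eq:cap} is convex, but discretizing $\A$ produces exponentially many letters, so convexity alone gives no efficient algorithm. A \emph{$\gamma$-approximation} is an algorithm that receives the rational data of a channel, runs in time polynomial in their bit length, and returns a number $\hat C$ with $\hat C\le C(W)\le\gamma\hat C$. We ask which factors $\gamma$ are possible and which property of the channel decides this.

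\intro{Previous Work and Contributions}For finite alphabets, capacity is computed by the Blahut--Arimoto algorithm \cite{arimoto,blahut}. Sutter, Sutter, Mohajerin Esfahani and Lygeros \cite{sutter} gave a method with explicit error bounds for one continuous input. Their examples are the Poisson channel and the Gaussian channel with quantized output. They note that \eqref{eq:cap} is intractable in general, and they ask which structural properties of a channel allow the integrals over $\A$ in their method to be evaluated efficiently. We take up the underlying question for vector inputs and arbitrary algorithms.

The scalar channels have been studied in depth \cite{smith,lapidoth,poisson26}. For \eqref{eq:gauss}, Dytso, Goldenbaum, Shamai and Poor \cite{dytso} obtain a constant gap per antenna for diagonal $H$. For invertible $H$ their gap depends on how well $H\A$ fills a ball. Bounds that become tight at high or low signal-to-noise ratio (SNR) appear in \cite{favano,li}, and one-bit outputs are studied in \cite{mo}. Mourtada \cite{mourtada} characterizes the Gaussian capacity of an arbitrary input set up to universal constants by covering numbers, which does not by itself give an efficient algorithm. He also shows that the logarithm of the Wills functional of a convex input set is the minimax regret, and hence an \emph{upper} bound on capacity. Hardness results are known for quantum and multiple-access channels \cite{beigi,leditzky}.

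Our first contribution is a \emph{lower} bound in terms of the Wills functional. It turns any input covariance $\Sigma$ into an input with $|X_i|\le\sqrt{\Sigma_{ii}}$ almost surely and
\begin{equation}\label{eq:intro}
I(X;Y)\ \ge\ 0.61\cdot\tfrac12\ln\det(\Id+H\Sigma H\T)
\end{equation}
(Theorem~\ref{thm:round}). The only requirements are $\E[Y|X]=HX$ and $\Cov(Y|X)\preceq\Id$, so the noise may be discrete and may depend on the signal. For Gaussian noise this gives a $1.64$-approximation. The constant $0.61$ cannot be raised above $2/\pi\approx0.637$, and every factor below $\pi/2$ is NP-hard (Proposition~\ref{prop:pi}). The latter is a short consequence of a theorem of Bri\"et, Regev and Saket \cite{brs}. We do not close the remaining gap of about four percent.

The two extreme regimes of Theorem~\ref{thm:round} have classical counterparts. At vanishing SNR it becomes the $2/\pi$ inequality of Grothendieck, Rietz and Nesterov \cite{groth,rietz,nesterov}. At infinite SNR it becomes a volume bound for zonotopes of the kind proved by Ball \cite{ball}. For Gaussian noise, the entropy comparisons of Aras and Courtade \cite{aras} offer another route to bounds like \eqref{eq:intro}, with the high-SNR constant $2/(\pi e)\approx0.23$. That route does not cover signal-dependent noise.

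Our second contribution concerns detectors that lose sensitivity as their input grows. We show that such channels can encode the independence number of a graph (Theorem~\ref{thm:hard}). As a result, vector versions of both examples in \cite{sutter} are NP-hard to approximate within $n^{1-\varepsilon}$. For the Poisson channel the two contributions meet: the algorithms obtained from \eqref{eq:intro} are optimal up to lower-order factors, both in $n$ and in the peak-to-dark ratio (Theorem~\ref{thm:poisson}). For exponential families with nondecreasing variance they give a dichotomy (Corollary~\ref{cor:dich}).

\intro{Structure}Section~\ref{sec:bounded} develops the approximation scheme and treats the Gaussian channel. Section~\ref{sec:hard} contains the reductions from the independence number and treats Poisson and quantized channels. Open questions are listed in Section~\ref{sec:concl}. The more technical proofs are in the appendix.

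\intro{Notation}Information is measured in nats, and $D(\cdot\|\cdot)$ is the relative entropy. We write $\norm{\cdot}$ for the Euclidean norm, $\norm{\cdot}_F$ for the Frobenius norm, $\Id$ for an identity matrix and $\one$ for the all-ones vector. Inequalities between vectors hold entrywise. The matrix $A_S$ consists of the columns of $A$ indexed by $S$, and an empty determinant equals $1$. Maximum and minimum are denoted by $\vee$ and $\wedge$. A simple graph is identified with its adjacency matrix $G$, and $\alpha(G)$ is its independence number. Throughout, $c:=2/\pi$.

\section{Channels with Noise of Bounded Variance}\label{sec:bounded}

In this section the input set is
\[
\A=\bigl\{x\in\R^n:\ B\,(x_1^2,\dots,x_n^2)\T\le\one\bigr\},
\]
where $B$ is a nonnegative matrix without a zero column. This set is convex and compact. The choice $B=\Id$ gives the cube. Other choices limit the modulus of each complex antenna, or the total instantaneous power, or both.

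\begin{assumption}\label{ass:mom}
The output takes values in $\R^d$, and $\E[Y|X=x]=Hx$ and $\Cov(Y|X=x)\preceq\Id$ for all $x\in\A$.
\end{assumption}

We compare $C(W)$ with the convex program
\begin{equation}\label{eq:U}
U(H):=\max\Bigl\{\tfrac12\ln\det(\Id+H\Sigma H\T):\ \Sigma\succeq0,\ B\,(\Sigma_{11},\dots,\Sigma_{nn})\T\le\one\Bigr\}.
\end{equation}
This is the Gaussian capacity when the constraints need only hold on average; see, e.g., \cite{vu}.

\subsection{Preliminaries}

We use two standard bounds. Let $V-X-Y$ be a Markov chain. If $V$ has density $p$ and $q(v|y)$ is any conditional density with respect to the same measure, then \cite{barber}
\begin{equation}\label{eq:lower}
I(X;Y)\ \ge\ I(V;Y)\ \ge\ \E\ln\frac{q(V|Y)}{p(V)}.
\end{equation}
For any family of output distributions $Q(\cdot|v)$,
\begin{equation}\label{eq:upper}
I(X;Y)\ \le\ I(X;V)+I(X;Y|V)\ \le\ I(X;V)+\E\,\KL{W(\cdot|X)}{Q(\cdot|V)}.
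\end{equation}
In each display, the slack in the last step is an averaged relative entropy.

For a nonempty compact convex set $K\subset\R^m$ define
\[
\omega(K):=(2\pi)^{-m/2}\int_{\R^m}e^{-\dist(v,K)^2/2}\,\dd v .
\]
This is the Wills functional of $K/\sqrt{2\pi}$ \cite{hadwiger}. It has a closed form for linear images of a cube. The identity in the next lemma is classical \cite{hadwiger,shephard}.

\begin{lemma}\label{lem:det}
Let $A,R\in\R^{m\times n}$, where every column of $R$ has norm at most $1$. Then
\[
\omega\bigl(A[-1,1]^n\bigr)=\sum_{S\subseteq\{1,\dots,n\}}c^{|S|/2}\det(A_S\T A_S)^{1/2}\ \ge\ \det\bigl(\Id+\sqrt c\,AR\T\bigr).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:det}.
\end{proof}

\subsection{Capacity Approximation Scheme}

The input is constructed by projecting a random point onto a linear image of a box. Its density is chosen so that the squared distance to that image cancels in \eqref{eq:lower}.

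\begin{lemma}\label{lem:wills}
Let Assumption~\ref{ass:mom} hold, let $\mathbb B=\prod_i[-b_i,b_i]\subseteq\A$, and let $L\in\R^{m\times d}$. There is an input $X\in\mathbb B$ with
\[
I(X;Y)\ \ge\ \ln\omega(LH\mathbb B)-\tfrac12\norm{L}_F^2 .
\]
\end{lemma}
\begin{proof}
Put $K=LH\mathbb B$, and draw $V$ from the density
\[
p(v)=(2\pi)^{-m/2}\,\omega(K)^{-1}e^{-\dist(v,K)^2/2},
\]
which has finite second moments. Let $X$ be the minimizer of $\norm{V-LHx}$ over $x\in\mathbb B$ that has least norm. This is a Borel function of $V$, and $\norm{V-LHX}=\dist(V,K)$. Given $V$, the vector $Y-HX$ has mean zero and covariance at most $\Id$. Hence
\[
\E\norm{V-LY}^2=\E\dist(V,K)^2+\E\norm{L(Y-HX)}^2\le\E\dist(V,K)^2+\norm L_F^2 .
\]
Taking $q(\cdot|y)=\mathcal N(Ly,\Id)$ in \eqref{eq:lower} gives
\[
I(X;Y)\ge\ln\omega(K)+\tfrac12\E\dist(V,K)^2-\tfrac12\E\norm{V-LY}^2\ge\ln\omega(K)-\tfrac12\norm L_F^2 .\qedhere
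\]
\end{proof}

The matrix $L$ lets us treat each eigenmode at its own SNR. A mode of SNR $s\ge0$ will contribute
\[
\psi(s):=\max_{t\ge0}\Bigl\{\ln\bigl(1+t\sqrt{cs}\bigr)-\tfrac12t^2\Bigr\}.
\]

\begin{lemma}\label{lem:psi}
If $\mu\ge0$ solves $\mu(1+\mu)=cs$, then $\psi(s)=\ln(1+\mu)-\frac{\mu}{2(1+\mu)}$. Moreover, $\psi(s)\ge0.61\cdot\frac12\ln(1+s)$ for all $s\ge0$.
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:psi}.
\end{proof}

\begin{theorem}\label{thm:round}
Let Assumption~\ref{ass:mom} hold, let $\Sigma$ be feasible in \eqref{eq:U}, and let $s_1,\dots,s_d$ be the eigenvalues of $H\Sigma H\T$. There is an input with $|X_i|\le\sqrt{\Sigma_{ii}}$ for all $i$, and hence $X\in\A$, such that
\[
I(X;Y)\ \ge\ \sum_{k=1}^d\psi(s_k)\ \ge\ 0.61\cdot\tfrac12\ln\det(\Id+H\Sigma H\T).
\]
In particular, $C(W)\ge0.61\,U(H)$.
\end{theorem}
\begin{proof}
Let $b_i=\sqrt{\Sigma_{ii}}$ and write $\Sigma=\diag(b)R\T R\diag(b)$, where $R\in\R^{n\times n}$ has unit columns. The matrix $M=H\diag(b)R\T$ satisfies $MM\T=H\Sigma H\T$. It therefore has a singular value decomposition $M=\sum_k\sqrt{s_k}\,e_kf_k\T$, summed over the nonzero $s_k$. Let $t_k$ attain the maximum in $\psi(s_k)$, and put
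\[
L=\sum_kt_kf_ke_k\T,\qquad A=LH\diag(b).
\]
Then $\norm L_F^2=\sum_kt_k^2$ and $AR\T=LM=\sum_kt_k\sqrt{s_k}\,f_kf_k\T$. Lemmas~\ref{lem:wills} and~\ref{lem:det} give an input in $\prod_i[-b_i,b_i]$ with
\[
I(X;Y)\ge\ln\det\bigl(\Id+\sqrt c\,AR\T\bigr)-\tfrac12\norm L_F^2=\sum_k\Bigl[\ln\bigl(1+t_k\sqrt{cs_k}\bigr)-\tfrac12t_k^2\Bigr]=\sum_k\psi(s_k).
\]
Lemma~\ref{lem:psi} gives the second inequality.
\end{proof}

An upper bound on capacity needs a limit on how well the output separates two inputs.

\begin{assumption}\label{ass:kl}
There is $\kappa\ge1$ such that $\KL{W(\cdot|x)}{W(\cdot|x')}\le\frac\kappa2\norm{H(x-x')}^2$ for all $x,x'\in\A$.
\end{assumption}

\begin{theorem}\label{thm:alg}\
\begin{enumerate}[(i)]
\item If $Y=HX+Z$ with $Z\sim\mathcal N(0,\Id)$, then $0.61\,U(H)\le C(W)\le U(H)$.
\item Under Assumptions~\ref{ass:mom} and~\ref{ass:kl}, $0.61\,U(H)\le C(W)\le2\kappa\,U(H)$.
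\end{enumerate}
Given rational $H\T H$ and $B$, there is a deterministic $1.64$-approximation in case (i) and a deterministic $3.3\kappa$-approximation in case (ii).
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:alg}.
\end{proof}

\begin{remark}[Average-power constraints]
Suppose that some rows of $B$ are imposed only on average. The Gaussian capacity then lies between $C(W)$ and $U(H)$, so part (i) still applies. Thus enforcing such constraints on every symbol, rather than on average, never costs more than $39\%$ of the capacity. The constant is independent of $n$ and $d$, so it also holds for blocks of any length of a channel with intersymbol interference.
\end{remark}

\subsection{Optimality for the Gaussian Channel}

\begin{proposition}\label{prop:pi}
Consider the channel \eqref{eq:gauss}. For every $\gamma<\pi/2$, it is NP-hard to approximate $C(W)$ within $\gamma$. For every $\rho>2/\pi$, there is a matrix $H$ with $C(W)<\rho\,U(H)$.
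\end{proposition}
\begin{proof}
See Appendix~\ref{ap:pi}.
\end{proof}

\begin{example}
The closed form in Lemma~\ref{lem:psi} gives the following fractions of the Gaussian rate for a mode of SNR $s$.
\begin{center}
\begin{tabular}{c|ccccccc}
$s$ & $\to0$ & $0.1$ & $1$ & $10$ & $10^2$ & $10^4$ & $\to\infty$\\ \hline
$2\psi(s)/\ln(1+s)$ & $2/\pi$ & $0.629$ & $0.613$ & $0.655$ & $0.736$ & $0.845$ & $1$
\end{tabular}
\end{center}
The function $\psi$ is optimal at both ends. At low SNR this follows from the proof of Proposition~\ref{prop:pi}. At high SNR, $\psi(s)=\frac12\ln\frac{2s}{\pi e}+o(1)$, which is the asymptotic capacity of the scalar peak-limited channel \cite{shannon,smith}.
\end{example}

\section{Channels with Vanishing Sensitivity}\label{sec:hard}

Fix a scalar detector, that is, a family of output distributions $w(\cdot|u)$ for $u\ge0$. For $H\in\R_{\ge0}^{d\times n}$, let $W_H$ be the channel with input $x\in[0,1]^n$ and independent outputs $Y_j\sim w(\cdot|(Hx)_j)$. The matrix $H$ is the input of the computational problem.

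\begin{assumption}\label{ass:J}
We have $w(\cdot|0)\ne w(\cdot|1)$, and there is a nonincreasing function $J:[0,\infty)\to(0,\infty)$ with
\[
\KL{w(\cdot|u+\delta)}{w(\cdot|u)}\le\delta^2J(u)\qquad\text{for all }u\ge0,\ \delta\in[0,2].
\]
\end{assumption}

Let $c_0>0$ be the mutual information across $w$ when $u$ is uniform on $\{0,1\}$.

In our reductions each input has its own detector, and a matrix $F$ describes crosstalk. If $J$ decays, crosstalk masks the signal at the detectors it reaches. Crosstalk also carries information, which could outweigh this loss. We prevent that by making $F$ of low rank.

\begin{lemma}\label{lem:sandwich}
Let Assumption~\ref{ass:J} hold. Let $F=F_1F_2$ with $F_1\in[0,1]^{n\times q}$ and $F_2\in[0,1]^{q\times n}$, let $\beta$ be a positive integer, and put $H=\Id+\beta F$. If $F$ vanishes on $S\times S$, then
\[
c_0|S|\ \le\ C(W_H)\ \le\ 2\sup_{x\in[0,1]^n}\sum_{j=1}^nx_j\,J\bigl((\beta(Fx)_j-1)\vee0\bigr)+2J(0)+q\ln(1+\beta n^2q).
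\]
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:sandwich}.
\end{proof}

The supremum is controlled by a known weighted form of the Caro--Wei bound; see, e.g., \cite{mannor}.

\begin{lemma}\label{lem:caro}
For a graph $G$ on $r$ vertices and $x\in[0,1]^r$, we have $\sum_j\frac{x_j}{1+(Gx)_j}\le\alpha(G)$.
\end{lemma}
\begin{proof}
Give each vertex with $x_j>0$ an independent exponential clock of rate $x_j$. The vertices that ring before all their neighbors form an independent set. Vertex $j$ belongs to it with probability $x_j/(x_j+(Gx)_j)\ge x_j/(1+(Gx)_j)$.
\end{proof}

We rely on three published hardness results.
\begin{enumerate}[({H}1)]
\item For every $\delta\in(0,\frac12)$, it is NP-hard to distinguish $r$-vertex graphs with $\alpha(G)\ge r^{1-\delta}$ from those with $\alpha(G)\le r^\delta$ \cite{hastad,zuckerman}.
\item There is $a_1>0$ such that, for every sufficiently large fixed $\Delta$, it is NP-hard to approximate $\alpha(G)$ within $\Delta^{a_1}$ on graphs of maximum degree at most $\Delta$ \cite{afwz}.
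\item There is $a_2>0$ such that, for every sufficiently large fixed $\Delta$, the same problem with factor $a_2\Delta/\ln^2\Delta$ is NP-hard under randomized reductions \cite{bhangale}.
\end{enumerate}

\begin{theorem}\label{thm:hard}
Let Assumption~\ref{ass:J} hold.
\begin{enumerate}[(i)]
\item If $J(u)\to0$ as $u\to\infty$, then it is NP-hard to approximate $C(W_H)$ within any constant factor.
\item Suppose that $J(u)\le\Gamma/(1+u)$ for some constant $\Gamma$, and let $\varepsilon\in(0,1)$. Then it is NP-hard to approximate $C(W_H)$ within $n^{1-\varepsilon}$, even for symmetric $n\times n$ matrices $H$ with entries in $\{0,1,\dots,\lceil3/\varepsilon\rceil\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:hard}.
\end{proof}

Now let $w$ be a nondegenerate natural exponential family on $\R$. Parametrize it so that $w(\cdot|u)$ has mean $\eta+u$, where $[\eta,\infty)$ lies in the interior of the range of means, and let $\sigma^2(u)$ be its variance. The relative entropy is then a Bregman divergence whose generator has second derivative $1/\sigma^2$. If $\sigma^2$ is nondecreasing, it follows that
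\begin{equation}\label{eq:nef}
\KL{w(\cdot|u)}{w(\cdot|u')}=\int_{u'}^u\frac{u-t}{\sigma^2(t)}\,\dd t\ \le\ \frac{(u-u')^2}{2\sigma^2(u\wedge u')}.
\end{equation}

\begin{corollary}[Dichotomy]\label{cor:dich}
Let $w$ be such a family with $\sigma^2$ nondecreasing, and suppose that $\mathrm P\ne\mathrm{NP}$. Then $C(W_H)$ has a constant-factor approximation if and only if $\sigma^2$ is bounded.
\end{corollary}
\begin{proof}
If $\sigma^2$ is unbounded, Theorem~\ref{thm:hard}(i) applies with $J=1/(2\sigma^2)$ by \eqref{eq:nef}. Otherwise fix a rational $\bar\sigma\ge\sup_u\sigma(u)$, and substitute
\[
x'=2x-\one,\qquad Y'=\bigl(Y-\eta\one-\tfrac12H\one\bigr)/\bar\sigma .
\]
Assumptions~\ref{ass:mom} and~\ref{ass:kl} hold on the cube with the matrix $H/(2\bar\sigma)$ and $\kappa=\bar\sigma^2/\sigma^2(0)$. Theorem~\ref{thm:alg} now applies.
\end{proof}

\subsection*{Discrete-Time Poisson Channel}

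Consider \eqref{eq:poisson} and discard the zero rows of $H$, which carry no information. The peak mean counts and the \emph{peak-to-dark ratio} are
\[
m_j:=(H\one)_j+\eta_j,\qquad \kappa:=\max_j\,m_j/\eta_j\in[1,\infty].
\]

\begin{theorem}\label{thm:poisson}
For the Poisson channel \eqref{eq:poisson}, the following hold.
\begin{enumerate}[(i)]
\item There is a deterministic $\gamma$-approximation with $\gamma=3.3\kappa\wedge9(n\vee4)$.
\item For every $\varepsilon\in(0,1)$, it is NP-hard to approximate the capacity within $n^{1-\varepsilon}$, even if $d=n$, all dark currents equal $1$, and all gains are integers not exceeding $\lceil3/\varepsilon\rceil$.
\item There is a universal $a>0$ such that, for every sufficiently large fixed $\kappa_0$, the channels with $\kappa\le\kappa_0$ have no $(a\kappa_0/\ln^2\kappa_0)$-approximation unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{enumerate}
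\end{theorem}
\begin{proof}
See Appendix~\ref{ap:poisson}.
\end{proof}

The factor $O(n)$ in (i) comes from the rank-one choice $\Sigma=\one\one\T$ and involves no optimization. By (ii), no efficient algorithm improves its exponent unless $\mathrm P=\mathrm{NP}$.

\begin{example}
The matrices used for (ii) have the form $H=\Id+F$, where $F$ has rank at most $q=o(n)$. Since $H$ is the identity on $\ker F$, it has at least $n-q$ singular values that are at least $1$. Under standard Gaussian noise and inputs in $[0,1]^n$, Theorem~\ref{thm:round} therefore gives a capacity of at least $(n-q)\psi(1/4)=\Omega(n)$ for every one of them. Under Poisson noise, the same family contains matrices of capacity $O(n^\varepsilon)$.
\end{example}

Saturation of a quantizer has the same effect as shot noise.

\begin{corollary}[Gaussian channel with one-bit outputs]\label{cor:onebit}
Let $Y_j=\operatorname{sign}((HX)_j+Z_j)$, where $X\in[0,1]^n$, $H\in\R^{n\times n}_{\ge0}$ and $Z\sim\mathcal N(0,\Id)$. For every $\varepsilon\in(0,1)$, it is NP-hard to approximate the capacity within $n^{1-\varepsilon}$.
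\end{corollary}
\begin{proof}
Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For $u\ge0$ we have $\Phi(u)\ge\frac12$, the Mills ratio bound $1-\Phi(u)\ge\varphi(u)/(1+u)$, and $(1+u)^2\varphi(u)\le4\varphi(1)<1$. Relative entropy is at most the $\chi^2$-divergence, so for $\delta\ge0$
\[
\KL{w(\cdot|u+\delta)}{w(\cdot|u)}\le\frac{(\Phi(u+\delta)-\Phi(u))^2}{\Phi(u)(1-\Phi(u))}\le2\delta^2(1+u)\varphi(u)\le\frac{2\delta^2}{1+u}.
\]
Apply Theorem~\ref{thm:hard}(ii) with $\Gamma=2$.
\end{proof}

After centering the inputs, this is a channel on $[-1,1]^n$ whose quantizers have prescribed nonzero thresholds. The corollary does not cover centered inputs with zero thresholds.

\section{Conclusion and Future Work}\label{sec:concl}

For the channel families considered here, efficient approximation depends on how much the sensitivity of a detector can vary over the input set. When it varies by a bounded factor, one log-determinant program gives the capacity within a constant, uniformly in the dimension and the SNR. When it tends to zero, choosing which inputs to activate is as hard as estimating an independence number. For the Poisson channel, the best possible factor grows linearly in the peak-to-dark ratio, up to logarithms.

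The exact Gaussian threshold remains open between $\pi/2$ and $1.64$. We conjecture that $C(W)\ge\frac2\pi U(H)$, which would make it $\pi/2$. Lemma~\ref{lem:wills} alone cannot prove this, since it yields only the fraction $0.613$ for the scalar channel at $s=1$. It would also be of interest to remove the factor $\ln^2\kappa$ between parts (i) and (iii) of Theorem~\ref{thm:poisson}, and to treat constraints on the mean intensity.

\appendix
\renewcommand{\thesubsection}{\thesection.\arabic{subsection}}
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:det}}\label{ap:det}

Let $K$ be compact and convex, let $a\ne0$, and let $P$ be the orthogonal projection onto $a^\perp$. On each line $v+\R a$, the function $f=e^{-\dist(\cdot,K)^2/2}$ is unimodal with maximum $e^{-\dist(Pv,PK)^2/2}$. Replacing $K$ by $K+[-a,a]$ replaces $f$ by $\max_{|t|\le1}f(\cdot-ta)$. On each line this inserts a plateau of length $2\norm a$ at the maximum. By Fubini's theorem,
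\[
\omega\bigl(K+[-a,a]\bigr)=\omega(K)+\frac{2\norm a}{\sqrt{2\pi}}\,\omega(PK)=\omega(K)+\sqrt c\,\norm a\,\omega(PK),
\]
where $\omega(PK)$ is computed in $a^\perp$. The sum over $S$ obeys the same recursion, because the Gram determinant of $(A_S,a)$ is $\norm a^2$ times that of $PA_S$. Zero columns affect neither side, and $\omega(\{0\})=1$ in every dimension, including dimension $0$. The identity follows by induction on $n$.

For the inequality, expand in principal minors:
\[
\det\bigl(\Id+\sqrt c\,AR\T\bigr)=\det\bigl(\Id+\sqrt c\,R\T A\bigr)=\sum_Sc^{|S|/2}\det(R_S\T A_S).
\]
The Cauchy--Binet formula and the Cauchy--Schwarz inequality give
\[
|\det(R_S\T A_S)|\le\det(R_S\T R_S)^{1/2}\det(A_S\T A_S)^{1/2}.
\]
Finally, $\det(R_S\T R_S)\le1$ by Hadamard's inequality. \qed

\subsection{Proof of Lemma~\ref{lem:psi}}\label{ap:psi}

The objective defining $\psi$ is strictly concave in $t$. It is stationary when $t(1+t\sqrt{cs})=\sqrt{cs}$. With $\mu=t\sqrt{cs}$, this gives $\mu(1+\mu)=cs$ and $t^2=\mu/(1+\mu)$, which proves the formula.

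Put $\rho=0.61$ and $\theta=\pi/2$, and define the increasing functions
\[
g_1(\mu)=2\ln(1+\mu)-\frac\mu{1+\mu},\qquad g_2(\mu)=\rho\ln\bigl(1+\theta\mu(1+\mu)\bigr).
\]
We must show that $g=g_1-g_2$ is nonnegative on $[0,\infty)$. We have $g(0)=0$ and
\[
g'(\mu)=(1+2\mu)\left[\frac1{(1+\mu)^2}-\frac{\rho\theta}{1+\theta\mu(1+\mu)}\right].
\]
Thus $g'$ has the sign of the convex quadratic
\[
h(\mu)=(1-\rho\theta)-\theta(2\rho-1)\mu+\theta(1-\rho)\mu^2 .
\]
Direct evaluation gives $h(0)>0$, $h(0.388)<-4\cdot10^{-5}$ and $h(0.389)>8\cdot10^{-5}$. So $g$ increases, then decreases until a point $\mu^\star\in(0.388,0.389)$, and then increases again. At that point,
\[
g(\mu^\star)\ge g_1(0.388)-g_2(0.389)>0.3761-0.3749>0 .
\]
Hence $g\ge0$ everywhere. \qed

\subsection{Proof of Theorem~\ref{thm:alg}}\label{ap:alg}

The lower bounds are Theorem~\ref{thm:round}. For the upper bounds, let $X\in\A$ have covariance $\Sigma$. Since $\Sigma_{ii}\le\E X_i^2$ and $B$ is nonnegative, $\Sigma$ is feasible in \eqref{eq:U}. Let $s_k$ be the eigenvalues of $H\Sigma H\T$. In case (i), the maximum-entropy property of the Gaussian distribution gives $I(X;Y)\le\frac12\sum_k\ln(1+s_k)\le U(H)$.

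In case (ii), let $V=\sqrt\kappa\,HX+Z'$, where $Z'\sim\mathcal N(0,\Id)$ is independent of $(X,Y)$. Then $I(X;V)\le\frac12\sum_k\ln(1+\kappa s_k)$. The estimate $\hat X=\E[X|V]$ lies in $\A$ by convexity. Comparison with the best affine estimator gives
\[
\kappa\,\E\norm{H(X-\hat X)}^2\le\sum_k\frac{\kappa s_k}{1+\kappa s_k}\le\sum_k\ln(1+\kappa s_k).
\]
Apply \eqref{eq:upper} with $Q(\cdot|V)=W(\cdot|\hat X)$ and use Assumption~\ref{ass:kl}. Since $\kappa\ge1$,
\[
I(X;Y)\le\sum_k\ln(1+\kappa s_k)\le\kappa\sum_k\ln(1+s_k)\le2\kappa\,U(H).
\]

It remains to compute $U(H)$. Let $\ell$ be the bit length of the data. The objective equals $\frac12\ln\det(\Id+\Sigma H\T H)$. It is concave and $\frac12\norm H_F^2$-Lipschitz on the feasible set. That set contains a ball of radius $2^{-\mathrm{poly}(\ell)}$ around a multiple of $\Id$ and lies in a ball of radius $2^{\mathrm{poly}(\ell)}$. Also, $U(H)\ge2^{-\mathrm{poly}(\ell)}$ unless $H=0$. The ellipsoid method \cite{gls} therefore finds in polynomial time a number $\hat U$ with $\hat U\le U(H)\le1.0001\,\hat U$. Return $\hat C=0.61\,\hat U$, and note that $1.0001/0.61<1.64$. \qed

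\subsection{Proof of Proposition~\ref{prop:pi}}\label{ap:pi}

For $H\ne0$ define
\[
\mathrm{OPT}=\max_{x\in[-1,1]^n}\norm{Hx}^2,\qquad \mathrm{SDP}=\max\{\tr(H\Sigma H\T):\Sigma\succeq0,\ \Sigma_{ii}\le1\}.
\]
The first quantity is the squared $\ell_2\to\ell_1$ norm of $H\T$. By \cite[Theorem~1.3]{brs}, it is NP-hard to approximate within any constant below $\pi/2$. Moreover, the infimum of $\mathrm{OPT}/\mathrm{SDP}$ over all $H$ is $2/\pi$ \cite{groth}; see also \cite[Section~1]{brs}.

Consider the channel $W$ with matrix $\delta H$, and put $s=\delta^2\,\mathrm{OPT}$. Taking $V$ constant and $Q=\mathcal N(0,\Id)$ in \eqref{eq:upper} gives $C(W)\le s/2$.

Conversely, send $\xi x^\star$, where $x^\star$ attains $\mathrm{OPT}$ and $\xi$ is a uniform sign. The component of the output along $Hx^\star$ is $Y_0=\sqrt s\,\xi+Z_0$ with $Z_0$ standard normal. Use \eqref{eq:lower} with $V=\xi$ and $q(\xi|y)=e^{t\xi y}/(2\cosh ty)$. Since $\ln\cosh z\le z^2/2$, this gives $C(W)\ge t\sqrt s-t^2(1+s)/2$. Optimizing over $t$,
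\[
\frac{s}{2(1+s)}\le C(W)\le\frac s2 .
\]
We have $s\le\delta^2n\norm H_F^2$, so a rational $\delta$ of polynomial length makes $s$ smaller than any prescribed constant. This proves the hardness statement. Finally, $U(\delta H)/\delta^2\to\mathrm{SDP}/2$ as $\delta\to0$. Hence $C(W)/U(\delta H)\to\mathrm{OPT}/\mathrm{SDP}$, which proves the second statement. \qed

\subsection{Proof of Lemma~\ref{lem:sandwich}}\label{ap:sandwich}

For the lower bound, let the inputs in $S$ be independent uniform bits and set the others to zero. Then $(HX)_j=X_j$ for $j\in S$. These outputs alone carry $c_0|S|$ nats.

For the upper bound, let $X$ be any input. Round each coordinate of $F_2X\in[0,n]^q$ down to a multiple of $1/(\beta nq)$, and call the result $V$. It takes at most $(1+\beta n^2q)^q$ values, so
\[
I(X;V)\le q\ln(1+\beta n^2q).
\]
Put $u=\beta F_1V$. The entries of $F_1$ lie in $[0,1]$, so $u_j\ge0$ and $0\le\beta(FX)_j-u_j\le1/n$. It follows that
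\[
u_j\ge(\beta(FX)_j-1)\vee0,\qquad \delta_j:=(HX)_j-u_j\in[0,X_j+1/n].
\]
In particular $\delta_j\le2$ and $\delta_j^2\le2X_j+2/n^2$. Take $Q(\cdot|V)=\bigotimes_jw(\cdot|u_j)$. By Assumption~\ref{ass:J},
\[
\KL{W_H(\cdot|X)}{Q(\cdot|V)}\le\sum_j\delta_j^2J(u_j)\le2\sum_jX_j\,J\bigl((\beta(FX)_j-1)\vee0\bigr)+2J(0).
\]
The claim follows from \eqref{eq:upper}. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}\label{ap:hard}

\emph{Part (i).} Let $G$ have $r$ vertices and maximum degree at most $\Delta$. Replace each vertex by $t=r^2$ copies, so that $n=r^3$, and define
\begin{equation}\label{eq:blow}
F_{(i,a),(j,b)}=G_{ij}/t,\qquad 1\le i,j\le r,\quad 1\le a,b\le t .
\end{equation}
Then $F=F_1F_2$ with $q=r$, where $(F_1)_{(i,a),j}=G_{ij}$ and $F_2$ maps $x$ to the averages $\bar x_j=\frac1t\sum_bx_{(j,b)}$. In particular, $(Fx)_{(i,a)}=(G\bar x)_i$. The copies of a maximum independent set form a set $S$ of size $t\alpha(G)$, and $F$ vanishes on $S\times S$.

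Choose a positive integer $\beta$, depending only on $\Delta$ and $J$, with $J(\beta-1)\le J(0)/(\Delta+1)$. Considering $y<1$ and $y\ge1$ separately gives
\[
J\bigl((\beta y-1)\vee0\bigr)\le J(0)\Bigl(\frac2{1+y}+\frac1{\Delta+1}\Bigr)\qquad\text{for all }y\ge0 .
\]
By Lemma~\ref{lem:caro} and $\alpha(G)\ge r/(\Delta+1)$, the supremum in Lemma~\ref{lem:sandwich} is at most $3J(0)\,t\alpha(G)$. We may assume $r\ge\ln\beta$, and then $r\ln(1+\beta r^7)\le8r^2=8t$. Therefore
\[
c_0\,t\alpha(G)\le C(W_{\Id+\beta F})\le8\bigl(J(0)+1\bigr)\,t\alpha(G).
\]
The two constants do not depend on $\Delta$. A constant-factor approximation of the capacity would thus approximate $\alpha(G)$ within one and the same constant for every fixed $\Delta$. For large $\Delta$ this is NP-hard by (H2).

\emph{Part (ii).} For $y\ge0$ we have $J((y-1)\vee0)\le\Gamma/(y\vee1)\le2\Gamma/(1+y)$. With $\beta=1$, Lemma~\ref{lem:sandwich} therefore gives
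\begin{equation}\label{eq:gamma}
c_0|S|\le C(W_{\Id+F})\le4\Gamma\max_{x\in[0,1]^n}\sum_j\frac{x_j}{1+(Fx)_j}+2\Gamma+q\ln(1+n^2q).
\end{equation}

Put $\delta=\varepsilon/3$ and $k=\lceil1/\delta\rceil$. Given a graph $G$ on $r$ vertices, index the inputs and outputs by the $n=r^k$ tuples in $\{1,\dots,r\}^k$, and define
\[
F_{uv}=\sum_{a=1}^kG_{u_av_a}.
\]
This matrix is symmetric, has zero diagonal, and has entries in $\{0,\dots,k\}$. It can be built in polynomial time because $k$ is fixed. It factors with $q=kr$: take $(F_1)_{u,(a,i)}=G_{u_ai}$, and let $(F_2)_{(a,i),v}$ be $1$ if $v_a=i$ and $0$ otherwise.

Let $G'$ be the graph that joins $u$ and $v$ when $F_{uv}\ge1$. A set of tuples is independent in $G'$ exactly when each of its $k$ coordinate projections is independent in $G$. Hence $\alpha(G')=\alpha(G)^k$. Since $F\ge G'$ entrywise, Lemma~\ref{lem:caro} and \eqref{eq:gamma} yield
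\[
c_0\,\alpha(G)^k\le C(W_{\Id+F})\le4\Gamma\alpha(G)^k+2\Gamma+kr\ln(1+n^2kr).
\]
If $\alpha(G)\ge r^{1-\delta}$, the capacity is at least $c_0n^{1-\delta}$. If $\alpha(G)\le r^\delta$, it is $O(n^\delta\ln n)$, because $r=n^{1/k}\le n^\delta$. For large $n$ the ratio of these bounds exceeds $n^{1-3\delta}=n^{1-\varepsilon}$. The claim follows from (H1). \qed

\subsection{Proof of Theorem~\ref{thm:poisson}}\label{ap:poisson}

\emph{Part (i).} Substitute
\[
x'=2x-\one,\qquad Y'=\diag(m)^{-1/2}\bigl(Y-\eta-\tfrac12H\one\bigr),\qquad H'=\tfrac12\diag(m)^{-1/2}H .
\]
The conditional variance of $Y_j$ is at most $m_j$, so Assumption~\ref{ass:mom} holds on the cube with the matrix $H'$. The matrix $(H')\T H'$ is rational. If $\kappa<\infty$, any two admissible means $\lambda,\lambda'$ of $Y_j$ satisfy
\[
\KL{\Poi(\lambda)}{\Poi(\lambda')}\le\frac{(\lambda-\lambda')^2}{2\eta_j}\le\frac{\kappa(\lambda-\lambda')^2}{2m_j}
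\]
by \eqref{eq:nef}. Summing over $j$ gives Assumption~\ref{ass:kl}, and Theorem~\ref{thm:alg} gives the factor $3.3\kappa$.

For the other factor, the dark currents may vanish. Let $\nu=\sum_j(H\one)_j^2/m_j$, which is positive unless $H=0$. Theorem~\ref{thm:round} with $\Sigma=\one\one\T$ gives
\begin{equation}\label{eq:ray}
C(W)\ge0.305\,\ln(1+\nu/4).
\end{equation}
Put $N=\lceil\nu/n\rceil$, and let $V$ be obtained by rounding each $X_i$ up to $\{1/N,2/N,\dots,1\}$. Then $(HV)_j+\eta_j\ge m_j/N$ and $|(HV)_j-(HX)_j|\le(H\one)_j/N$. The inequality $\KL{\Poi(\lambda)}{\Poi(\lambda')}\le(\lambda-\lambda')^2/\lambda'$ now gives $\KL{W(\cdot|X)}{W(\cdot|V)}\le\nu/N$. By \eqref{eq:upper},
\[
C(W)\le n\ln N+\frac\nu N\le n\ln\Bigl(1+\frac\nu n\Bigr)+(\nu\wedge n)\le2.45\,n\ln\Bigl(1+\frac\nu n\Bigr)\le2.45\,(n\vee4)\ln\Bigl(1+\frac\nu4\Bigr).
\]
The third step uses $y\wedge1\le\ln(1+y)/\ln2$. For $n<4$, the last step uses that $n\ln(1+\nu/n)$ increases with $n$. Since $2.45/0.305<9$, a close rational lower estimate of the right side of \eqref{eq:ray} is a $9(n\vee4)$-approximation. Return the larger of the two lower bounds.

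\emph{Part (ii).} For $w(\cdot|u)=\Poi(1+u)$, inequality \eqref{eq:nef} gives Assumption~\ref{ass:J} with $J(u)=1/(2(1+u))$. Apply Theorem~\ref{thm:hard}(ii) with $\Gamma=\frac12$.

\emph{Part (iii).} Let $\Delta=\lfloor\kappa_0\rfloor-2$, and let $G$ have maximum degree at most $\Delta$. Take $\eta=\one$ and $H=\Id+F$, with $F$ from \eqref{eq:blow}. The row sums of $H$ are at most $\Delta+1$, so $\kappa\le\kappa_0$. By Lemma~\ref{lem:caro}, the maximum in \eqref{eq:gamma} is at most $t\alpha(G)$. Also, $r\ln(1+r^7)\le7t$. With $\Gamma=\frac12$ we obtain
\[
c_0\,t\alpha(G)\le C(W)\le10\,t\alpha(G).
\]
A $\gamma$-approximation of the capacity thus approximates $\alpha(G)$ within $10\gamma/c_0$. The claim follows from (H3). \qed

\end{document}
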